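# Weighted Finite Hilbert Transforms That Are Injective for Every Complex Attenuation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The finite Hilbert transform with kernel $\cosh(\mu(s-t))/(s-t)$ is known to be injective in a weighted $L^2$ space for every complex $\mu$. We find all even entire functions $k$ with $k(0)=1$ that can replace $\cosh$ in this statement. They correspond bijectively to the even entire potentials of a radial wave equation, and their order of growth is an integer or infinite. Below order two the only ones are $\cosh(ax)$, and the bound two is sharp. We also describe the values of $\mu$ at which injectivity fails for the other functions $k$. For every transform in the classification we obtain the null function, the range condition and an inversion formula.

## I. Preliminaries and Imaging Background

Let $I=(-1,1)$ and $w(t)=\sqrt{1-t^2}$. Integrals without limits are over $I$, and singular integrals are principal values. Following You [16], we use the Hilbert spaces $L^2_d$ and $L^2_m$ with norms

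$$\|f\|_d^2=\frac1\pi\int\frac{|f|^2}{w}\,dt,\qquad \|f\|_m^2=\frac1\pi\int|f|^2w\,dt. \tag{1.1}$$

We have $L^2_d\subset L^2_m\subset L^p(I)$ for $1\le p<4/3$. The pairing $\int fu$ identifies $L^2_m$ with the dual of $L^2_d$.

The finite Hilbert transform (FHT) is $Hf(s)=\frac1\pi\int\frac{f(t)}{s-t}dt$. For the Chebyshev polynomials $T_n,U_n$ one has [15]

$$H[wU_{n-1}]=T_n,\qquad H[T_n/w]=-U_{n-1}\quad(n\ge1),\qquad H[1/w]=0. \tag{1.2}$$

Thus $H$ is bounded on both spaces, and it maps $L^2_d$ isometrically onto the orthogonal complement of the constants. The operator

$$SF(t)=\frac{w(t)}{\pi}\int\frac{F(s)-F(t)}{s-t}\,\frac{ds}{w(s)} \tag{1.3}$$

satisfies $ST_n=wU_{n-1}$ for $n\ge1$ and $S1=0$. Hence on $L^2_d$ we have $\|S\|=1$, $SH=\mathrm{Id}$, and $HSF=F$ for odd $F$.

By a *profile* we mean an even entire function $k(x)=\sum_{j\ge0}k_jx^{2j}$ with $k(0)=1$. For $\mu\in\mathbb C$ the $k$-weighted FHT is

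$$H_{k,\mu}f(s)=\frac1\pi\int\frac{k(\mu(s-t))}{s-t}f(t)\,dt. \tag{1.4}$$

It exchanges even and odd functions. We call $\mu$ an *exceptional value* of $k$ if $H_{k,\mu}$ is not injective on $L^2_d$. We write $K_\mu=H_{k,\mu}-H$.

**Lemma 1.** *(a) The operator $K_\mu:L^2_m\to L^2_d$ is compact, and*

$$K_\mu=\sum_{j\ge1}k_j\mu^{2j}P_j,\qquad P_jf(s)=\frac1\pi\int(s-t)^{2j-1}f(t)\,dt,\qquad \|P_jf\|_d\le4^j\|f\|_m. \tag{1.5}$$

*(b) If $f\in L^2_d$ and $u\in L^2_m$, then $\int u\,H_{k,\mu}f=-\int f\,H_{k,\mu}u$.*

*(c) If $f$ is absolutely continuous, $f(\pm1)=0$ and $f'\in L^2_m$, then $(H_{k,\mu}f)'=H_{k,\mu}f'$ as distributions on $I$.*

**Proof.** The bound in (1.5) follows from $\frac1\pi\int|f|\le\|f\|_m$ and $\|F\|_d\le\sup|F|$. Each $P_j$ has finite rank, which gives (a). Part (b) holds for $H$ by (1.2) and orthogonality, and for $K_\mu$ by Fubini's theorem. For (c), extend $f$ by zero and use that convolution commutes with differentiation. □

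The profile $k=\cosh$ comes from single photon emission computed tomography (SPECT). Rullgård [12] reduced reconstruction from half-scan data with constant attenuation $\mu$ to the inversion of (1.4), and numerical methods followed in [9, 11]. You [16] proved coerciveness in $L^2_d$ for real $\mu$, and gave iterations that also converge for $\mu=i\eta$ with $|\eta|<\pi/4$. The strongest known result is due to Bertola, Katsevich and Tovbis [2]; see [17] for its form in $L^2_d$ and $L^2_m$. Their explicit inversion formulas show that $\cosh$ has no exceptional value anywhere in $\mathbb C$.

Fredholm theory alone gives only a discrete exceptional set, and exceptional values do occur. For $k(x)=1+x^2$ we have $H_{k,\mu}w=(1+\mu^2/2)s$, so $\pm i\sqrt2$ are exceptional. We therefore ask: **which profiles have no exceptional value?** To our knowledge this question has not been considered.

The main results are as follows. Theorem 2 answers the question completely. Its Corollary 1 is a converse to [2]: among profiles of order less than two, only $\cosh(ax)$ has no exceptional value. Theorem 3 shows that in the same class the exceptional values, with multiplicities, determine the profile up to one parameter. It also lists the profiles of that class with finitely many exceptional values. Theorem 4 shows that without a growth condition every symmetric discrete set avoiding $0$ occurs as an exceptional set. Theorem 5 inverts all the transforms found in Theorem 2.

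The method adapts classical ideas. The relation between a determinant and a potential in Lemma 4 is a version of Dyson's formula in Gelfand–Levitan theory [4]. The closest instance we know is Ruzza's [13, Theorem 1.2], for Bessel kernel determinants with real symbols on the positive axis. The recursion in Lemma 4 is Hadamard's [7], and Borel transforms of such coefficients were studied by Hargé [8]. We prove the versions that we need.

## II. Determinant and Null Function in Weighted L² Spaces

Let $E$ be the subspace of even functions in $L^2_d$. Let $E_n\subset E$ consist of the functions $wp$, where $p$ is an even polynomial of degree at most $2n-2$, so that $\dim E_n=n$. For $j\le n$, the operator $SP_j$ maps the even functions of $L^2_m$ into $E_n$. By (1.5), $B_\mu=SK_\mu$ is therefore an entire family of trace class operators on $E$. Define

$$D_k(\mu)=\det\nolimits_E(\mathrm{Id}+B_\mu). \tag{2.1}$$

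We use the following standard facts [14]. The determinant is continuous in trace norm, and it vanishes exactly when $\mathrm{Id}+B_\mu$ is not injective. Its modulus is at most $\prod(1+s_n)$, where $s_n$ are the singular values of $B_\mu$. Both $D_k(\mu)$ and $D_k(\mu)(\mathrm{Id}+B_\mu)^{-1}$ are entire.

Clearly $D_k$ is even and $D_k(0)=1$. For a holomorphic function $h$ we write $|h|_R=\max_{|z|\le R}|h(z)|$.

**Lemma 2.** *The exceptional values of $k$ are the zeros of $D_k$. If $k$ is a polynomial, so is $D_k$. With an absolute constant $C$,*

$$\log|D_k|_R\le C\,(1+\log|k|_{4R})^2. \tag{2.2}$$

*In particular, the order of $D_k$ is at most twice the order of $k$.*

**Proof.** On $E$ we have $H_{k,\mu}=H(\mathrm{Id}+B_\mu)$. So $D_k(\mu)=0$ exactly when there is a nonzero even null function in $L^2_d$. The null space splits into even and odd parts. If $f\ne0$ is an odd null function, then $f_1(t)=\int_{-1}^tf$ lies in $E$ and vanishes at $\pm1$. By Lemma 1(c) the odd function $H_{k,\mu}f_1$ is constant, hence zero. This proves the first statement.

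If $\deg k\le2n$, then $B_\mu$ has range in $E_n$. So (2.1) is the determinant of an $n\times n$ matrix with polynomial entries.

Let $|\mu|\le R$ and $M=|k|_{4R}\ge1$. Cauchy's estimate gives $|k_j\mu^{2j}|\le M16^{-j}$. The first $n$ terms of (1.5) contribute an operator of rank at most $n$ on $E$, so $s_{n+1}\le M4^{-n}$. Therefore

$$\log|D_k(\mu)|\le\sum_{n\ge0}\log(1+M4^{-n})\le C(1+\log M)^2.$$

This is (2.2). □

We write $r$ for $\mu$ when it serves as a variable. In the rest of this section $D=D_k$. For a function $\Phi(r,x)$ that is entire and odd in $x$, put

$$\Phi^\flat(r,x)=\frac1\pi\int\frac{\Phi(r,rs)-\Phi(r,x)}{rs-x}\,\frac{ds}{w(s)}.$$

This function is even and entire in $x$. It is jointly entire, or even in $r$, whenever $\Phi$ is. By (1.3),

$$S[\Phi(r,r\,\cdot)](t)=r\,w(t)\,\Phi^\flat(r,rt). \tag{2.3}$$

**Lemma 3.** *There is a function $g(r,x)$, even in each variable and with $D(r)g(r,x)$ entire on $\mathbb C^2$, that has the following properties. Put*

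$$N(r,x)=1+(x^2-r^2)g(r,x),\qquad n_r(t)=\frac{N(r,rt)}{w(t)}. \tag{2.4}$$

*Then $N(0,x)=k(x)$. Whenever $D(r)\neq0$, we have $H_{k,r}n_r=0$ and*

$$D'(r)/D(r)=r\,g(r,r). \tag{2.5}$$

**Proof.** For $D(r)\ne0$ define

$$n_r=\frac1w-(\mathrm{Id}+B_r)^{-1}B_r\frac1w. \tag{2.6}$$

Then $n_r+B_rn_r=1/w$, and applying $H$ gives $H_{k,r}n_r=0$. Let

$$\kappa(x)=\frac{k(x)-1}{x},\qquad \Phi(r,x)=\frac1\pi\int\kappa(x-ru)\,n_r(u)\,du,\qquad g=\Phi^\flat.$$

Since $n_r$ is an even function and $n_{-r}=n_r$, the function $\Phi$ is odd in $x$ and even in $r$. Also $D\Phi$ is entire. We have $K_rn_r(s)=r\Phi(r,rs)$, so (2.3) gives

$$n_r(t)=\frac1{w(t)}-r^2w(t)\,g(r,rt). \tag{2.7}$$

This is (2.4). At $r=0$ we have $\Phi=\kappa$ and $g(0,x)=\kappa(x)/x$, so $N(0,x)=k(x)$.

We first prove (2.5) for a polynomial $k$ of degree at most $2n$. For $f=wp\in E_n$ put $\ell(f)=p(1)$ and

$$\Lambda f=tf'+\frac{\ell(f)}w=w\Big(tp'+\frac{p(1)-t^2p}{1-t^2}\Big)\in E_n.$$

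Since $\int f'=0$ and $H[1/w]=0$, we have $H\Lambda f=s(Hf)'$. Hence $S[sF']=\Lambda SF$ for odd polynomials $F$ of degree less than $2n$. Integration by parts gives $s(P_jf)'-P_j[tf']=2jP_jf$. Multiply this by $k_jr^{2j}$, sum over $j$ and apply $S$. The result is

$$r\,\partial_rB_rf=\Lambda B_rf-B_r\Lambda f+\ell(f)\,B_r\frac1w,\qquad f\in E_n.$$

On the finite dimensional space $E_n$, the operator $(\mathrm{Id}+B_r)^{-1}(\Lambda B_r-B_r\Lambda)$ has trace zero. Jacobi's formula, (2.6) and (2.7) now give

$$r\,\frac{D'(r)}{D(r)}=\ell\Big((\mathrm{Id}+B_r)^{-1}B_r\frac1w\Big)=r^2g(r,r).$$

For general $k$, approximate by Taylor polynomials. By (1.5) the operators $B_r$ converge in trace norm, locally uniformly in $r$, so $D$ and $D'$ converge. If $D(r)\ne0$, then $n_r$ converges in $L^2_m$. Hence $\Phi(r,\cdot)$ converges locally uniformly and $g(r,r)$ converges. Thus (2.5) passes to the limit. □

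To differentiate the identity $H_{k,r}n_r=0$, we move the integral away from the endpoints. For $W$ holomorphic outside a disc, define the entire function

$$\mathcal CW(x)=\frac1{2\pi i}\oint_{|y|=R}\frac{k(x-y)}{x-y}\,W(y)\,dy,$$

where the circle encloses both $x$ and that disc. The operator $\mathcal C$ commutes with $\partial_x$ and with differentiation in a parameter.

Put $\sigma=x^2-r^2$. On $|x|>|r|$ we take the branch $\sigma^{-1/2}=\frac1\pi\int\frac{dt}{(x-rt)w(t)}$. For entire $h$, the residue theorem gives

$$\mathcal C[h\sigma^{-1/2}](x)=\frac1\pi\int\frac{k(x-rt)h(rt)-h(x)}{x-rt}\,\frac{dt}{w(t)}.$$

Since $H[1/w]=0$, it follows that

$$H_{k,r}[h(r\,\cdot)/w](s)=r\,\mathcal C[h\sigma^{-1/2}](rs). \tag{2.8}$$

Now let $rD(r)\ne0$ and let $h$ be even and entire. Then

$$\mathcal C[h\sigma^{-1/2}]=0\quad\Longleftrightarrow\quad h(x)\equiv h(r)N(r,x). \tag{2.9}$$

Indeed, $\mathcal C[N\sigma^{-1/2}]=0$ by (2.8) and Lemma 3. Conversely, $h_1=h-h(r)N(r,\cdot)$ vanishes at $\pm r$, so $h_1(r\,\cdot)/w\in E$. If the left side of (2.9) holds, this is a null function, and it is zero by Lemma 2.

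Define the *potential* of $k$ by $V_k=2(D_k'/D_k)'$, and let $\Delta=\partial_r^2+r^{-1}\partial_r$.

**Lemma 4.** *We have*

$$N(r,x)=\sum_{j\ge0}c_j(r)\frac{(x^2-r^2)^j}{(2j)!}, \tag{2.10}$$

*where each $Dc_j$ is even and entire, and $c_j(0)=k^{(2j)}(0)$. With $V=V_k$,*

$$c_0=1,\qquad c_j+\frac rj\,c_j'=(\Delta+V)c_{j-1}\quad(j\ge1). \tag{2.11}$$

**Proof.** The function $DN$ is entire in $(r,x^2)$, hence in $(r,\sigma)$. Together with Lemma 3 this gives everything except the recursion.

Let $\Box=\partial_x^2-\Delta$. Direct differentiation gives

$$\Box(h\sigma^\alpha)=(\Box h)\sigma^\alpha+2\alpha\big(2xh_x+2rh_r+(2\alpha+1)h\big)\sigma^{\alpha-1}. \tag{2.12}$$

For $W=N\sigma^{-1/2}=\sigma^{-1/2}+g\sigma^{1/2}$ we obtain

$$\Box W=\big[\sigma\,\Box g+2(xg_x+rg_r+g)\big]\sigma^{-1/2}.$$

On the open set $rD(r)\ne0$ we have $\mathcal CW=0$, and so $\mathcal C\,\Box W=0$. The bracket is even and entire in $x$. At $x=r$ it equals $2\frac{d}{dr}[rg(r,r)]$, which is $V_k(r)$ by (2.5). Now (2.9) yields the wave equation

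$$\Box W=V_kW.$$

Insert (2.10), use (2.12) with $\alpha=j-\frac12$, and compare the coefficients of $\sigma^{j-3/2}$. This gives (2.11). □

## III. Classification of the Weighted FHTs

Let $V=\sum v_ir^{2i}$ be any even function holomorphic near $0$. The identity

$$h(r)=j\int_0^1\tau^{j-1}\Big(h+\frac rjh'\Big)(\tau r)\,d\tau \tag{3.1}$$

shows that (2.11) has a unique solution $c_j[V]$ holomorphic near $0$. This solution is even, and it is entire if $V$ is. Define the power series

$$k_V(x)=\sum_{j\ge0}c_j[V](0)\,\frac{x^{2j}}{(2j)!}. \tag{3.2}$$

Lemma 4 says that every profile satisfies $k=k_{V_k}$.

**Lemma 5.** *The numbers $c_j[V](0)$ determine $V$.*

**Proof.** We have $\Delta r^{2i}=4i^2r^{2i-2}$, and solving (2.11) for $c_j$ multiplies the coefficient of $r^{2i}$ by $j/(j+2i)$. By induction on $j\ge1$, the coefficient of $r^{2i}$ in $c_j$ is a positive multiple of $v_{i+j-1}$ plus a polynomial in $v_0,\dots,v_{i+j-2}$. Taking $i=0$, we recover $v_0,v_1,\dots$ in turn. □

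**Theorem 1.** *Let $D$ be even and entire with $D(0)=1$, and let $V=2(D'/D)'$. Then $D$ is the determinant of a profile if and only if every $Dc_j[V]$ extends to an entire function. The profile is then unique and equals $k_V$.*

**Proof.** Necessity and uniqueness follow from Lemma 4. Suppose that every $h_j=Dc_j[V]$ is entire. We show that (3.2) converges everywhere.

With $b=D'/D$, the recursion (2.11) becomes

$$h_i+\frac rih_i'=\frac{rb}ih_i+\Delta h_{i-1}-2bh_{i-1}'+\Big(b^2+b'-\frac br\Big)h_{i-1}. \tag{3.3}$$

For an even entire $h$ we have $h'(r)/r=\int_0^1h''(\tau r)\,d\tau$. So (3.1) and Cauchy's estimates give

$$|h|_\rho\le\Big|h+\frac rih'\Big|_\rho,\qquad |h'|_\rho\le\frac{|h|_{\rho+\delta}}\delta,\qquad |\Delta h|_\rho\le\frac{4|h|_{\rho+\delta}}{\delta^2}. \tag{3.4}$$

Fix $R>0$. Choose a compact set $\Gamma\subset[R,3R]$ of measure at least $R$ such that $D$ has no zero on the circles $|r|=\rho$ with $\rho\in\Gamma$. Let the positive integer $C$ bound $|rb|$, $|2b|$ and $|b^2+b'-b/r|$ on these circles. For $\rho\in\Gamma$ and $i>2C$, (3.3), (3.4) and the maximum principle give

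$$|h_i|_\rho\le2\,(4\delta^{-2}+C\delta^{-1}+C)\,|h_{i-1}|_{\rho+\delta}. \tag{3.5}$$

Take $\delta=R/j$. The set $\Gamma$ contains $j$ points with mutual distances at least $\delta$. Otherwise a greedy choice from the left would cover $\Gamma$ by fewer than $j$ intervals of length $\delta$. Apply (3.5) at these radii in increasing order, with $i=j,j-1,\dots,2C+1$. For large $j$ we get

$$|c_j(0)|=|h_j(0)|\le(9j^2/R^2)^{\,j-2C}\,|h_{2C}|_{4R}.$$

Since $(2j)!\ge(2j/e)^{2j}$, the radius of convergence of (3.2) is at least $2R/(3e)$. As $R$ is arbitrary, $k=k_V$ is a profile.

Lemma 4 gives $c_j[V_k](0)=c_j[V](0)$ for all $j$, so $V_k=V$ by Lemma 5. Near $0$, the functions $\log D_k$ and $\log D$ are even, vanish at $0$ and have the same second derivative. Hence $D_k=D$. □

**Theorem 2.** *The map $V\mapsto k_V$ is a bijection from the even entire functions onto the profiles without exceptional values. Its inverse is $k\mapsto V_k$.*

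*The profile $k_V$ has finite order if and only if $V$ is a polynomial. The potential $V=0$ gives $k_V=1$. If $V\ne0$ has degree $2q-2$, then $k_V$ has order exactly $q$ and finite positive type.*

**Proof.** If $k$ has no exceptional value, then $D_k$ has no zero. So $V_k$ is entire, and $k=k_{V_k}$. Conversely, let $V$ be even and entire, and put

$$D(r)=\exp\Big(\frac12\int_0^r(r-\rho)V(\rho)\,d\rho\Big). \tag{3.6}$$

All $c_j[V]$ are entire. By Theorem 1, $k_V$ is a profile with the zero-free determinant (3.6). This proves the bijection.

If $k_V$ has finite order, then so has (3.6), by Lemma 2. By Hadamard's factorization theorem $\log D$ is a polynomial, and so is $V$.

Let $V\neq0$ have degree $2q-2$. By (2.11) and (3.4),

$$|c_i|_\rho\le(4\delta^{-2}+|V|_\rho)\,|c_{i-1}|_{\rho+\delta}.$$

Iterate from $\rho=0$ with $\delta=R/j$, and then take $R=j^{1/q}$. This gives

$$|c_j(0)|\le(4j^2R^{-2}+|V|_R)^j\le(Cj^{2-2/q})^j.$$

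Hence $|k_j|\le(C'j^{-2/q})^j$, and so $\log|k_V|_R=O(R^q)$. On the other hand $\log D$ has degree $2q$, so $\log|D|_R\ge cR^{2q}$ for large $R$, with $c>0$. Then (2.2) gives $\log|k_V|_{4R}\ge c'R^q$ for large $R$, with $c'>0$. □

**Corollary 1.** *A profile of order less than two has no exceptional value if and only if $k(x)=\cosh(ax)$ for some $a\in\mathbb C$.*

**Proof.** By Theorem 2 these profiles correspond to the constant potentials $V=a^2$. Then $c_j=a^{2j}$, and (3.2) is $\cosh(ax)$. □

**Remark 1.** For $V=1$ we get $k=\cosh$, $D_k(\mu)=e^{\mu^2/4}$ and $N=\cosh\sqrt{x^2-r^2}$. Thus $n_\mu=\cos(\mu w)/w$, which is the null function found in [2]. The determinant has the same form as the hard edge gap probability $e^{-s/4}$ of random matrix theory [5].

**Remark 2.** The bound two in Corollary 1 is sharp, and an example can be written down. For the formal series $Y=\sum c_j\tau^j/j!$, the recursion (2.11) reads

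$$rY_r+\tau Y_\tau=\tau(\Delta+V)Y,\qquad Y(r,0)=1. \tag{3.7}$$

For $V=r^2/4$, substitution shows that (3.7) is solved by the Mehler-type function

$$Y=\frac\tau{\sin\tau}\exp\Big(\frac{r^2}4\Big(\frac1\tau-\cot\tau\Big)\Big).$$

Write $\tau/\sin\tau=\sum e_l\tau^{2l}$. Then

$$k(x)=\sum_{l\ge0}e_l\frac{(2l)!}{(4l)!}x^{4l}=1+\frac{x^4}{72}+\frac{x^8}{86400}+\cdots \tag{3.8}$$

has order two, determinant $e^{\mu^4/96}$ and no exceptional value.

We turn to profiles that do have exceptional values. The next lemma extends the passage from $1$ to $\cosh(ax)$ to every profile.

**Lemma 6.** *For a profile $k$ and $\lambda\in\mathbb C$, the series*

$$k^{[\lambda]}(x)=\sum_{j\ge0}\big[(\partial_x^2+\lambda)^jk\big](0)\,\frac{x^{2j}}{(2j)!}$$

*is a profile, and its determinant is $e^{\lambda\mu^2/4}D_k(\mu)$.*

**Proof.** The function $e^{\lambda r^2/4}D_k$ has potential $V_k+\lambda$. Multiplying $Y$ by $e^{\lambda\tau}$ in (3.7) adds $\lambda$ to $V$. Hence

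$$c_j[V_k+\lambda]=\sum_{i=0}^j\binom ji\lambda^{j-i}c_i[V_k].$$

The claim now follows from Lemma 4 and Theorem 1. □

We define the multiplicity of an exceptional value as its multiplicity as a zero of $D_k$.

**Theorem 3.** *Let $k$ and $\tilde k$ be profiles of order less than two.*

*(a) They have the same exceptional values with the same multiplicities if and only if $\tilde k=k^{[\lambda]}$ for some $\lambda\in\mathbb C$.*

*(b) The profile $k$ has finitely many exceptional values if and only if*

$$k(x)=p(x)e^{ax}+p(-x)e^{-ax} \tag{3.9}$$

*for some polynomial $p$ and some $a\in\mathbb C$.*

**Proof.** (a) Both determinants are even and have order less than four. By Hadamard's factorization theorem they have the same zeros exactly when their quotient is $e^{\lambda\mu^2/4}$ for some $\lambda$. Apply Lemma 6 and the uniqueness in Theorem 1.

(b) The profile $k^{[-a^2]}$ is a polynomial exactly when $(\partial_x^2-a^2)^nk=0$ for some $n$. For even $k$ this is equivalent to (3.9). So if (3.9) holds, Lemmas 2 and 6 show that $D_k$ has finitely many zeros.

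Conversely, suppose that $D_k$ has finitely many zeros. Then $D_k=e^{a^2\mu^2/4}P$ for some $a$ and some even polynomial $P$, and $k^{[-a^2]}$ has determinant $P$. Its potential $V$ is rational and $O(r^{-2})$ at infinity. Its coefficients $c_j$ are such that $Pc_j$ is entire.

We claim that $c_j$ is rational and $O(r^{-j})$ at infinity. This holds for $j=0$. If it holds for $j-1$, then

$$(r^jc_j)'=j\,r^{j-1}(\Delta+V)c_{j-1} \tag{3.10}$$

is rational and $O(r^{-2})$. A meromorphic function on $\mathbb C$ with such a derivative is rational and bounded at infinity. This proves the claim.

For $j>\deg P$ the entire function $Pc_j$ tends to zero at infinity, so $c_j=0$. Hence $k^{[-a^2]}$ is a polynomial. □

**Corollary 2.** *If $a^2\ne b^2$ and $\gamma\ne0,1$, then $\gamma\cosh(ax)+(1-\gamma)\cosh(bx)$ has infinitely many exceptional values.*

**Proof.** By linear independence of the functions $x^ne^{cx}$, this profile is not of the form (3.9). □

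Without a growth condition the picture is quite different.

**Theorem 4.** *Let $D$ be even and entire, with $D(0)=1$ and only simple zeros. Then $D$ is the determinant of a profile if and only if, at every zero $r_0$,*

$$\frac{d^3}{dr^3}\log\frac{D(r)}{r-r_0}\,\Big|_{r=r_0}=\frac1{4r_0^3}. \tag{3.11}$$

*Consequently, a set $Z\subset\mathbb C$ is the exceptional set of some profile if and only if $Z=-Z$, $0\notin Z$, and $Z$ has no finite accumulation point.*

**Proof.** Let $V=2(D'/D)'$. By Theorem 1 we must decide when every $c_j=c_j[V]$ continues meromorphically to $\mathbb C$ with at most simple poles, all at zeros of $D$. Suppose that this holds for $c_0,\dots,c_j$.

Near a zero $r_0$, put $z=r-r_0$ and

$$Q=V+\frac1{4r^2}=-\frac2{z^2}+\omega_0+\omega_1z+\cdots.$$

Condition (3.11) says that $\omega_1=0$. Fix a branch of $\sqrt r$, let $\psi_{-1}=0$, and for $0\le i\le j$ write

$$\psi_i=\frac{\sqrt r\,c_i}{i!}=\frac{\alpha_i}z+\beta_i+\gamma_iz+\cdots.$$

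The recursion becomes $r\psi_i'+(i-\frac12)\psi_i=\psi_{i-1}''+Q\psi_{i-1}$, which also holds for $i=0$. Moreover

$$\psi_i''+Q\psi_i=-\frac{2\beta_i}{z^2}+\frac{\omega_0\alpha_i-2\gamma_i}z+(\omega_1\alpha_i+\omega_0\beta_i)+O(z). \tag{3.12}$$

Comparing the coefficients of $z^{-2}$ and $z^0$ in the recursion for $i=j$ gives

$$r_0\alpha_j=2\beta_{j-1},\qquad r_0\gamma_j+(j-\tfrac12)\beta_j=\omega_1\alpha_{j-1}+\omega_0\beta_{j-1}.$$

By (3.10), $r^{j+1}c_{j+1}/(j+1)!$ is a primitive of

$$r^j(\Delta+V)c_j/j!=r^{j-1/2}(\psi_j''+Q\psi_j).$$

By (3.12) this function has a pole of order at most two at $r_0$. Its residue is

$$r_0^{\,j-3/2}\big[\omega_0r_0\alpha_j-2r_0\gamma_j-(2j-1)\beta_j\big]=-2\,r_0^{\,j-3/2}\,\omega_1\alpha_{j-1}.$$

If $\omega_1=0$ at every zero, then all these residues vanish and the induction continues for all $j$. Conversely, $c_1=2D'/(rD)$ has $\alpha_1\ne0$, so $c_3$ can be meromorphic only if $\omega_1=0$. This proves the first statement.

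The conditions on $Z$ are necessary by Lemma 2. Given such a set, choose an even entire $P$ with $P(0)=1$ whose zeros are simple and are exactly the points of $Z$. For $D=Pe^{\phi}$, condition (3.11) prescribes the values of $\phi'''$ on $Z$, and these values are odd under $r_0\mapsto-r_0$. Interpolate them by an entire function, take its odd part, and integrate three times from $0$. The resulting $\phi$ is even with $\phi(0)=0$, and $D$ satisfies (3.11). □

**Remark 3.** For $k=1+x^2$ we have $D=(r-r_0)(r+r_0)/2$ with $r_0=i\sqrt2$. The left side of (3.11) is $2/(2r_0)^3$, as required. Condition (3.11) is a radial form of the locus condition of Airault, McKean and Moser [1] and Duistermaat and Grünbaum [3]. The termination of the $c_j$ in Theorem 3(b) is analogous to the finite heat kernel expansions on the line studied by Iliev [10].

## IV. Range and Inversion by Chebyshev Series

Let $k=k_V$ be any profile without exceptional values, and fix $\mu\in\mathbb C$. The function $N$ is then entire, and (2.10), (2.11) and (3.1) compute it from $V$.

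We invert (1.4) by using the null functions of all the subintervals $(-\rho,\rho)$. This follows M. G. Krein's method for convolution equations [6]. For a polynomial $\chi$ define

$$G\chi(t)=\int_{|t|}^1\frac{N(\mu\rho,\mu t)}{\sqrt{\rho^2-t^2}}\left[\frac1\pi\int_{-\rho}^{\rho}\frac{N(\mu\rho,\mu s)}{\sqrt{\rho^2-s^2}}\,\chi(s)\,ds\right]\rho\,d\rho. \tag{4.1}$$

**Theorem 5.** *(a) There is $c>0$, depending on $k$ and $\mu$, such that $\|H_{k,\mu}f\|_d\ge c\|f\|_d$. The range in $L^2_d$ consists of the functions $F$ with $\int Fn_\mu=0$. On $L^2_m$ the transform is surjective, and its null space is spanned by $n_\mu$.*

*(b) If $f\in L^2_d$ and $F=H_{k,\mu}f$, then, with convergence in $L^2_d$,*

$$f=w\sum_{n\ge0}a_nU_n,\qquad a_n=-\frac2\pi\int F\,\big[(GU_n)'+G(U_n')\big]\,ds. \tag{4.2}$$

**Proof.** (a) On $L^2_d$, the operator $H_{k,\mu}$ is a compact perturbation of $H$, so it is Fredholm of index $-1$. Being injective, it is bounded below and its range has codimension one. By Lemma 1(b) its transpose is $-H_{k,\mu}$ on $L^2_m$, and this operator annihilates $n_\mu\ne0$. The remaining claims follow by duality.

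(b) Replacing $k$ by $k(\mu\,\cdot)$ replaces $n_r$ by $n_{\mu r}$, so we may assume $\mu=1$. We claim that for every odd polynomial $p$,

$$H_{k,1}G(p')=p, \tag{4.3}$$

and that $G(p')$ is $w$ times an even entire function.

For $r\in\mathbb C$ let $f_r=(\mathrm{Id}+B_r)^{-1}S[p(r\,\cdot)]\in E$, so that $H_{k,r}f_r=p(r\,\cdot)$. The function

$$\Psi(r,x)=p(x)-\frac r\pi\int\kappa(x-ru)f_r(u)\,du$$

is entire and odd in $x$, and $f_r=S[\Psi(r,r\,\cdot)]$. With $h=\Psi^\flat$, (2.3) gives $f_r(t)=r\,w(t)\,h(r,rt)$. By (2.8), the equation for $f_r$ becomes

$$\mathcal C[h\sigma^{1/2}]=-p.$$

Differentiating in $r$ gives $\mathcal C[(\sigma h_r-rh)\sigma^{-1/2}]=0$. By (2.9),

$$rh-\sigma h_r=r\,h(r,r)\,N(r,x).$$

For real $t$ and $\rho>|t|$, this identity says that

$$\partial_\rho\Big[h(\rho,t)\sqrt{\rho^2-t^2}\Big]=\rho\,h(\rho,\rho)\,\frac{N(\rho,t)}{\sqrt{\rho^2-t^2}}. \tag{4.4}$$

It remains to compute $h(\rho,\rho)$. Consider the symmetric bilinear form

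$$\beta(u,v)=\int\big(v\,H_{k,\rho}u+u\,H_{k,\rho}v\big)$$

on the span of $L^2_d$, $1/w$ and $t/w$. It vanishes when one argument lies in $L^2_d$, by Lemma 1(b). The kernel of $K_\rho$ is antisymmetric, so (1.2) gives $\beta(t/w,1/w)=-\pi$.

Modulo $L^2_d$ we have $f_\rho'\equiv-\rho\,h(\rho,\rho)\,t/w$ and $n_\rho\equiv1/w$. Therefore $\beta(f_\rho',n_\rho)=\pi\rho\,h(\rho,\rho)$. On the other hand $H_{k,\rho}n_\rho=0$, and $H_{k,\rho}f_\rho'=\rho\,p'(\rho\,\cdot)$ by Lemma 1(c). Hence

$$h(\rho,\rho)=\frac1\pi\int n_\rho(u)\,p'(\rho u)\,du.$$

This is the bracket in (4.1) for $\chi=p'$. Integrating (4.4) from $|t|$ to $1$ gives $f_1=G(p')$, which proves the claim.

Now let $u_n=(GU_n)'+G(U_n')\in L^2_m$. The operator $G$ annihilates odd polynomials, so only one of the two terms is present. For odd $n$, (4.3) gives $H_{k,1}u_n=U_n$. For even $n$, apply (4.3) to the odd primitive of $U_n$ and differentiate by Lemma 1(c), with the same result. Finally, by Lemma 1(b),

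$$a_n=\frac2\pi\int fU_n=\frac2\pi\int f\,H_{k,1}u_n=-\frac2\pi\int Fu_n.$$

This is (4.2). □

**Remark 4.** The restriction to even functions in (2.1) is essential. On the whole of $L^2_d$, the operator $\mathrm{Id}+SK_\mu=SH_{k,\mu}$ fails to be injective exactly when the constant $1$ lies in the range of $H_{k,\mu}$. By Theorem 5(a) this means $\int n_\mu=0$. For $k=\cosh$ the integral is $\pi J_0(\mu)$. So $SK_\mu$ has the eigenvalue $-1$ at the first zero $\mu\approx2.405$ of $J_0$, although the transform itself is injective there. In particular, the compact term in the decomposition (5.2) of [16] is not a strict contraction at this value.

## V. Conclusions and Discussion

We have determined all profiles for which the weighted FHT (1.4) is injective in $L^2_d$ for every complex $\mu$. They are the series (3.2) with an even entire potential $V$. Apart from $k=1$, those of finite order form one family with $q$ complex parameters for each integer order $q\ge1$.

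The transform of half-scan SPECT is the family $q=1$, which corresponds to a constant potential. Below order two, the injectivity proved in [2] therefore characterizes this transform, and a mixture of two attenuations already has infinitely many complex exceptional values. The families with $q\ge2$, such as the one containing (3.8), appear to be new, and Theorem 5 inverts all of them. We do not know an imaging model that produces them.

Some questions are left open. We have not located the exceptional values in Corollary 2. For determinants with multiple zeros, we have only the criterion of Theorem 1 and have not reduced it to local conditions like (3.11). Finally, Lemma 2 depends on parity, so functions $k$ that are not even need a different approach.

## References

[1] Airault H, McKean HP and Moser J, "Rational and elliptic solutions of the Korteweg–de Vries equation and a related many-body problem", *Comm. Pure Appl. Math.*, vol. 30, pp. 95–148, 1977.

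[2] Bertola M, Katsevich A and Tovbis A, "Inversion formulae for the cosh-weighted Hilbert transform", *Proc. Amer. Math. Soc.*, vol. 141, pp. 2703–2718, 2013.

[3] Duistermaat JJ and Grünbaum FA, "Differential equations in the spectral parameter", *Comm. Math. Phys.*, vol. 103, pp. 177–240, 1986.

[4] Dyson FJ, "Fredholm determinants and inverse scattering problems", *Comm. Math. Phys.*, vol. 47, pp. 171–183, 1976.

[5] Forrester PJ, "The spectrum edge of random matrix ensembles", *Nuclear Phys. B*, vol. 402, pp. 709–728, 1993.

[6] Gohberg IC and Krein MG, *Theory and Applications of Volterra Operators in Hilbert Space*, AMS, 1970.

[7] Hadamard J, *Lectures on Cauchy's Problem in Linear Partial Differential Equations*, Yale University Press, 1923.

[8] Hargé T, "Borel summation of the small time expansion of the heat kernel. The scalar potential case", arXiv:1301.7742, 2013.

[9] Huang Q, You J, Zeng GL and Gullberg GT, "Reconstruction from uniformly attenuated SPECT projection data using the DBH method", *IEEE Trans. Medical Imaging*, vol. 28, pp. 17–29, 2009.

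[10] Iliev P, "Finite heat kernel expansions on the real line", arXiv:math-ph/0504046, 2005.

[11] Noo F, Defrise M, Pack JD and Clackdoyle R, "Image reconstruction from truncated data in single-photon emission computed tomography with uniform attenuation", *Inverse Problems*, vol. 23, pp. 645–667, 2007.

[12] Rullgård H, "An explicit inversion formula for the exponential Radon transform using data from 180°", *Ark. Mat.*, vol. 42, pp. 353–362, 2004.

[13] Ruzza G, "Bessel kernel determinants and integrable equations", arXiv:2401.11213, 2024.

[14] Simon B, *Trace Ideals and Their Applications*, 2nd ed., AMS, 2005.

[15] Tricomi FG, *Integral Equations*, Interscience, 1957.

[16] You J, "Finite Hilbert transform in weighted L² spaces", arXiv:2002.02071, 2020.

[17] You J, "Explicit inversion of cosh-weighted finite Hilbert transform", arXiv:2002.12723, 2020.
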